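# Pose Graph Uncertainty via Bingham Distributions Is NP-Hard, Even When Optimization Is Trivial

Claude

*Autonomous unpublished manuscript*

## Abstract

Tempered geodesic MCMC (TG-MCMC) uses one algorithm for two tasks on a pose graph: finding the most probable poses and sampling their posterior. We separate these tasks for the Bingham–Gaussian model with flat priors. For every nondegenerate choice of its parameters and every finite inverse temperature $\beta\ge1$, approximate sampling is NP-hard under randomized reductions, and so is estimating two-camera marginals to a small constant accuracy. The hard instances have maximum degree three and worst-case true poses in a bounded scene. Their measurements may be exact, in which case the optimum is found in linear time, or may carry the model's own noise. Hardness persists for $\beta\ge n^{1-\alpha}$ with $n$ cameras, for any fixed $\alpha>0$. For large $\beta$ we also construct a single cycle on which the posterior is nearly certain that two identically oriented cameras differ by a half-turn. Without translations, both results hold at large $\beta$ for every anisotropic Bingham distribution, while for the isotropic one the half-turn error is impossible.

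## 1 Introduction

A robot that builds a map needs to know where it has been and how far to trust that knowledge. In structure from motion and SLAM, both questions are posed on a *pose graph*, whose vertices are cameras and whose edges carry measured relative motions. Pose graph optimization answers the first question with a maximum a-posteriori (MAP) estimate. The second concerns the entire posterior.

Birdal, Şimşekli, Eken and Ilic [1] treat the two together. They model rotations by Bingham distributions and translations by Gaussians, and run a geodesic diffusion on the tempered posterior $\pi_\beta\propto e^{-\beta U}$. They state a bias of order $N^{-1/2}$ for posterior expectations after $N$ iterations, with no explicit dependence on the size of the graph. In their experiments they first optimize and then sample from the optimum. It is natural to hope that, once the optimum is known, uncertainty estimates can be guaranteed at polynomial cost.

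In this paper we show that no algorithm has such a guarantee unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Earlier complexity results for pose graphs concern point estimates. The MAP problem is hard for arbitrary measurements, but is certifiably solvable when they are close enough to consistent [2, 3]. Outlier rejection is hard to approximate [4]. These lower bounds rely on conflicting measurements. For dense random synchronization models there are sampling algorithms [5] and conditional lower bounds on estimation [6]. Talwar [7] constructed continuous functions that are easy to optimize and NP-hard to sample, and Tosh and Dasgupta [8] related the two tasks for worst-case data. We know of no earlier hardness result for the posterior of a consistent pose graph, or for an untempered pose graph posterior under its own noise model.

Our instances use entropy in place of conflicting data. Integrating out a long chain of cameras leaves a force between its ends, and this force need not point toward the truth. Several classical ideas enter:

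- Nuisance parameters and flat priors can cause inconsistency [9, 10].
- A flexible chain forgets its direction, as in the worm-like chain [11] and the banana distribution of odometry [12].
- A product of projections can acquire a sign [13].
- Realizing a bar framework is NP-hard [14].

Our contributions are as follows:

- NP-hardness of sampling and of two-camera marginals on graphs of degree three, with exact or correctly modeled measurements (Theorem 1).
- Pose graphs whose posterior, at large $\beta$, is confidently wrong about a relative rotation that dead reckoning gets right (Theorem 2).
- A classification of this failure for exact or correctly modeled data: it occurs in every nondegenerate Bingham–Gaussian model except the isotropic model without translations (Theorem 2 and Proposition 1).

## 2 Preliminaries and Technical Background

**Notation and definitions:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|_F$ for the Frobenius inner product and norm. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$. The angle of $Q\in SO(3)$ is $\theta(Q)\in[0,\pi]$. Densities on $SO(3)$ refer to Haar probability measure. The positive constants $C,c$ may change from line to line. They never depend on $\beta$ or on the size of an instance.

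**The Bingham distribution:** Fix $0<\lambda_1\le\lambda_2\le\lambda_3$. For a rotation $E$ with unit quaternion $(q_0,q_1,q_2,q_3)$, let
$$b(E)=\lambda_1q_1^2+\lambda_2q_2^2+\lambda_3q_3^2 .$$
The frame $\mathbf V(\mathbf q)$ of [1] has columns $\mathbf q,\mathbf{iq},\mathbf{jq},-\mathbf{kq}$. Hence their likelihood with $\mathbf\Lambda=-\mathrm{diag}(0,\lambda_1,\lambda_2,\lambda_3)$ is proportional to $e^{-b(YR^\top)}$, where $Y$ is the measurement and $R$ is the mode. It is *isotropic* if $\lambda_1=\lambda_3$.

**Gap coloring:** There are constants $\kappa$ and $\gamma_0>0$ for which the following is NP-hard [15, 16]. Given a graph of maximum degree $\kappa$, distinguish the case that it is 3-colorable from the case that every 3-coloring leaves at least a $\gamma_0$ fraction of the edges monochromatic. We may assume that the graph is connected, since deleting isolated vertices and chaining the components by single edges changes only the constants.

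**Computation:** Model parameters are fixed rationals. Algorithms read real inputs to any precision they request, at unit cost per bit.

## 3 The Model

Camera $i$ has orientation $O_i\in SO(3)$ and center $c_i\in\mathbb R^3$. In the variables of [1], $O_i^\top$ is the rotation $\mathbf q_i$ and $c_i=-O_i\mathbf t_i$. The graph is simple and connected, with $n$ cameras. Each edge is given one direction $(i,j)$ and carries one measurement $(Y_{ij},y_{ij})$. With translation precision $w=\sigma^{-2}$, the potential is
$$U=\sum_{(i,j)}\Big[b(Y_{ij}O_i^\top O_j)+\frac w2\big|y_{ij}-O_j^\top(c_i-c_j)\big|^2\Big].$$
We use flat priors, fix one camera, and set $\pi_\beta\propto e^{-\beta U}$ for $1\le\beta<\infty$. When $w=0$, the centers are omitted.

Given true poses $(O_i^*,c_i^*)$ and a noise level $\eta\ge0$, the data are
$$Y_{ij}=N_{ij}O_j^{*\top}O_i^*,\qquad y_{ij}=O_j^{*\top}(c_i^*-c_j^*)+\nu_{ij}.$$
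All noise variables are independent. The rotation $N_{ij}$ has density proportional to $e^{-\beta b/\eta}$, and $\nu_{ij}\sim\mathcal N(0,\frac{\eta}{\beta w}I)$. Two cases matter most.

1. **Exact data, $\eta=0$.** Here $N_{ij}=I$ and $\nu_{ij}=0$. The truth is the unique MAP estimate, and propagation along a spanning tree finds it.
2. **Correctly modeled data, $\eta=1$.** Here $\pi_\beta$ is the untempered posterior of the model that generated the data.

We write $\mathbb E$ for expectation over the data and $\mathbb E_\pi$ for expectation under $\pi_\beta$. We work under either of two assumptions.

**H1.** $w>0$. The $\lambda_i>0$ and $\eta\ge0$ are arbitrary.

**H2.** $w=0$, $\lambda_1<\lambda_3$, and $0\le\eta\le1$.

Constants may depend on $\lambda_1,\lambda_2,\lambda_3,w,\eta$.

## 4 Lower Bounds for Pose Graph Uncertainty

**Separation between sampling and optimization:** We consider the following bounded Lipschitz functions of the relative pose of two cameras:
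$$\phi=\min\big\{1,\ |O_ua-O_va'+(c_u-c_v)/K|\big\},\qquad |a|,|a'|\le1,\quad K\ge1. \tag{1}$$

**Theorem 1.** *Assume H1 or H2, and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There are constants $\gamma,C,\beta_0>0$, with $\beta_0=1$ under H1, such that the following holds for every rational $\beta\ge\beta_0$. Consider pose graphs of maximum degree three with arbitrary true poses satisfying $|c_i^*|\le C$. No randomized polynomial-time algorithm, even if given the true poses, performs either of these tasks on all such graphs:*

*(a) Output poses that can be coupled with a draw from $\pi_\beta$ so that, with probability at least $1/10$, all orientations and centers agree to within $\gamma$.*

*(b) Given $\phi$ as in (1), estimate $\mathbb E_\pi\phi$ with mean absolute error at most $\gamma$.*

*Probabilities include the randomness of the data. For every fixed $\alpha>0$, the same holds when $\beta$ is part of the input and is promised to satisfy $\beta\ge n^{1-\alpha}$.*

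Task (a) is weaker than sampling with total variation error $0.9$. Part (b) applies directly to TG-MCMC. On exact data, a bias bound $\mathrm{poly}(n)N^{-1/2}$ would solve (b) by averaging independent runs. Under the hypotheses of the theorem, no efficiently computable choice of step size, friction or splitting scheme has such a bound, even from a start at the global optimum.

**A confidently wrong posterior:** The second result is unconditional.

**Theorem 2.** *Assume H1 or H2. For every $\delta>0$ there are $C,\beta_0$ such that for every $\beta\ge\beta_0$ there is a pose graph with at most $C\beta$ cameras, maximum degree three, and two cameras $u,v$ of equal true pose, with the following properties.*

*(a) Composing the measured rotations along a fixed path from $u$ to $v$ gives a rotation of angle at most $\delta$, with probability at least $1-\delta$.*

*(b) $\mathbb E\,\pi_\beta\{\theta(O_u^\top O_v)\ge\pi-\delta\}\ge1-\delta$.*

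*Under H1 the graph is a single cycle.*

In particular, a tempered sample can be a half-turn away from the MAP estimate on exact data, with $\beta$ proportional to $n$. The one excluded model behaves differently.

**Proposition 1.** *Let $w=0$, $\lambda_1=\lambda_3$ and $\eta\in\{0,1\}$. For every graph, all true poses and all cameras $u,v$, the relative rotation $Q=O_u^\top O_v$ and its true value $Q^*$ satisfy $\mathbb E\,\mathbb E_\pi\operatorname{tr}(Q^{*\top}Q)\ge0$.*

In Theorem 2 this expectation tends to $-1$, its least possible value, as $\delta\to0$.

**Construction of the instances:** We regard a camera as a rigid body. For a scale $J\ge2$, its point with body coordinate $a$ is
$$P_i(a)=O_ia+c_i/J^2,$$
where the second term is absent if $w=0$. For a pose graph with two terminals $u,v$, let $W$ be the integral of $e^{-\beta U}$ over all other cameras. It is a function of the relative pose of the terminals, and we may multiply it by any positive data-dependent constant.

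**Definition.** Let $|a|,|a'|\le1$. A *$(J,\varepsilon)$-link of type $(a,a')$* is a pose graph of maximum degree three with prescribed true poses. It has two non-adjacent terminals of degree one and true pose $(I,0)$, and it satisfies
$$e^{-\xi}\,\mathbf 1\{\Delta\le J^{-3}\}\ \le\ W\ \le\ e^{\xi-J\Delta},\qquad \Delta=|P_u(a)-P_v(a')|. \tag{2}$$
Here $\xi\ge0$ depends only on the data, and $\mathbb E\xi\le\varepsilon J$. We call $\Delta$ the *gap*.

A link acts as a ball joint between two points, which need not coincide in the true configuration. Put $a_0=0$ under H1 and $a_0=e_1$ under H2.

**Proposition 2.** *Assume H1 or H2. For every $\varepsilon>0$ and all sufficiently large $J$ there are $C,\beta_0$ with the following property. For every $\beta\ge\beta_0$ and unit vector $a'$ there is an explicit $(J,\varepsilon)$-link of type $(a_0,a')$, with at most $C\beta$ cameras and $|c_i^*|\le J^2$. Under H1 the link is a path and $\beta_0=1$.*

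*Sketch of the proof.* Under H1, the true trajectory travels a distance $J^2$ in many small steps and returns in one long step. In the posterior, the small steps lose their direction and cover a distance of order $J$ only. The long step keeps its length and becomes a lever attached to $v$.

Under H2, a long chain retains one axis, or one plane, better than the other directions, so it acts as a projection. By turning the true cameras between successive chains, we compose projections that carry $a'$ to a positive multiple of $a_0$. Parallel copies make this weak preference strong. ∎

**Theoretical analysis:** We join links at their terminals, which we call *hubs*. If all joints can be closed simultaneously, the posterior nearly closes them.

**Lemma 1.** *Let $J$ be sufficiently large in terms of $\varepsilon$. Consider a connected network of $m'$ $(J,\varepsilon)$-links with gaps $\Delta_e$. If some placement of the hubs makes all gaps zero, then $\mathbb E\,\mathbb E_\pi\sum_e\Delta_e\le5\varepsilon m'$.*

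Theorem 2 follows from a network of three links. Theorem 1 follows from a network whose joints can be closed exactly when a given graph is 3-colorable. Full proofs are in the appendix.

## 5 Conclusion

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, knowing the global optimum of a pose graph does not make its uncertainty computable in polynomial time. This remains so with consistent measurements, degree three, a bounded scene and $\beta\ge n^{1-\alpha}$. A polynomial guarantee for TG-MCMC therefore needs further assumptions on the graph or the trajectory.

Our lower bound does not cover the isotropic model without translations, true poses drawn from a prior, or $\beta$ much larger than $n$. We make no complexity claim in these cases.

## References

[1] T. Birdal, U. Şimşekli, M. O. Eken, S. Ilic. Bayesian pose graph optimization via Bingham distributions and tempered geodesic MCMC. NeurIPS 2018; arXiv:1805.12279.

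[2] D. M. Rosen, L. Carlone, A. S. Bandeira, J. J. Leonard. SE-Sync: a certifiably correct algorithm for synchronization over the special Euclidean group. arXiv:1612.07386.

[3] S. Ding, R. Chen, M. Cao, Z. Yang. Global optimality of pose graph optimization. arXiv:2610.14655.

[4] V. Tzoumas, P. Antonante, L. Carlone. Outlier-robust spatial perception: hardness, general-purpose algorithms, and guarantees. arXiv:1903.11683.

[5] Z. Li. Sampling in the replica symmetric regime: from $\mathbb Z_2$ synchronization to Sherrington–Kirkpatrick model. arXiv:2610.08199.

[6] Z. Li. Improved computational lower bound of estimation for multi-frequency group synchronization. arXiv:2601.20522.

[7] K. Talwar. Computational separations between sampling and optimization. NeurIPS 2019.

[8] C. Tosh, S. Dasgupta. The relative complexity of maximum likelihood estimation, MAP estimation, and sampling. COLT 2019.

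[9] J. Neyman, E. L. Scott. Consistent estimates based on partially consistent observations. Econometrica, 1948.

[10] M. Stone. Strong inconsistency from uniform priors. J. Amer. Statist. Assoc., 1976.

[11] O. Kratky, G. Porod. Röntgenuntersuchung gelöster Fadenmoleküle. Recl. Trav. Chim. Pays-Bas, 1949.

[12] A. Long, K. Wolfe, M. Mashner, G. Chirikjian. The banana distribution is Gaussian. RSS 2012.

[13] S. Pancharatnam. Generalized theory of interference, and its applications. Proc. Indian Acad. Sci. A, 1956.

[14] J. B. Saxe. Embeddability of weighted graphs in $k$-space is strongly NP-hard. Allerton 1979.

[15] E. Petrank. The hardness of approximation: gap location. Comput. Complexity, 1994.

[16] U. Feige, M. Halldórsson, G. Kortsarz, A. Srinivasan. Approximating the domatic number. SIAM J. Comput., 2002.

[17] P. Li, S.-T. Yau. On the parabolic kernel of the Schrödinger operator. Acta Math., 1986.

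[18] E. A. Lauret. The smallest Laplace eigenvalue of homogeneous 3-spheres. Bull. London Math. Soc., 2019.

# Appendix

## A Proof of Lemma 1

Gaps are invariant under a common rigid motion, so we may take the fixed camera to be a hub. There are at most $m'$ other hubs. In the coordinates $(O_i,c_i/J^2)$, their posterior density is $Z^{-1}\prod_eW_e$. Put $D=\sum_e\Delta_e$ and $\Xi=\sum_e\xi_e$.

Start from a placement with $D=0$. Moving each $O_i$ and each $c_i/J^2$ by at most $J^{-3}/4$ keeps every gap at most $J^{-3}$. The lower bound in (2) gives
$$Z\ge e^{-\Xi}(cJ^{-18})^{m'}.$$
The upper bound in (2) and $J\ge2$ give
$$Z\,\mathbb E_\pi e^{JD/2}\le e^{\Xi}\int e^{-D}\le e^{\Xi}C^{m'}.$$
For the last inequality, keep only the links of a spanning tree and integrate its leaves successively. By Jensen's inequality,
$$\tfrac J2\,\mathbb E_\pi D\le2\Xi+Cm'\log J.$$
Thus $\mathbb E\,\mathbb E_\pi D\le(4\varepsilon+CJ^{-1}\log J)m'\le5\varepsilon m'$. ∎

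## B Proof of Theorem 1

Let $\Gamma$ be a connected gap coloring instance with $m$ edges.

**Step 1: a bar framework.** For each vertex $u$ take five joints $x_u^0,\dots,x_u^4\in\mathbb R^3$, with bars prescribing
$$|x_u^0-x_u^i|=1\ \ (1\le i\le4),\qquad |x_u^1-x_u^i|=\sqrt2\ \ (2\le i\le4),\qquad |x_u^2-x_u^3|=|x_u^3-x_u^4|=1.$$
For each edge $uv$ add bars prescribing
$$|x_u^i-x_v^i|=0\ \ (i=0,1,2),\qquad |x_u^4-x_v^4|=\sqrt3 .$$
Replace each joint by a chain of copies, one for each incident bar, connected by bars of length zero. Every joint now meets at most three bars, and there are $O(m)$ bars. Let $B_u$ be the set of bars among the joints of $u$, and let $B_{uv}$ be the four bars of the edge $uv$.

In an exact solution of $B_u$, the joints $x_u^2,x_u^3,x_u^4$ lie on the unit circle with center $x_u^0$ and oriented axis $x_u^1-x_u^0$. Consecutive ones are $60^\circ$ apart. So the signed angle from $x_u^2$ to $x_u^4$ is $0$ or $\pm120^\circ$, and all three values occur. We call this angle the color of $u$. The bars $B_{uv}$ identify the two oriented circles and their reference points, and force different colors. Conversely, a proper coloring gives an exact solution with every $x_u^0=0$.

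For an arbitrary placement of the joints, give $u$ the color of a nearest exact solution of $B_u$. There is $\delta_0\in(0,1)$, depending only on $\kappa$, such that adjacent $u,v$ receive different colors whenever all bars in $B_u\cup B_v\cup B_{uv}$ have length error at most $\delta_0$. Indeed, there are finitely many local frameworks, each connected. Counterexamples with errors tending to zero would, after translation, have a subsequence converging to an exact solution with equal colors.

Each bar lies in at most $\kappa$ of these unions. Hence, in a no-instance, every placement has at least $\gamma_0m/\kappa$ bars with error greater than $\delta_0$.

**Step 2: a network of links.** Make a hub $s$ for every joint, and regard $P_s(a_0)$ as the position of that joint. For every bar of length $\ell$ between joints $s,s'$, make a hub $t$ and choose a unit vector $a_\ell'$ with $|e_1-a_\ell'|=\ell$. Join $s$ to $t$ by a link of type $(a_0,e_1)$, and $s'$ to $t$ by a link of type $(a_0,a_\ell')$.

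Under H2, all points $P_s(a_0)$ lie on the unit sphere. In that case we place all copies of the joints $x_u^0$ at the origin and make no hubs or links for them or their bars. Those bars are satisfied automatically.

The network is connected and has $m'=\Theta(m)$ links. The resulting pose graph is simple and has maximum degree three.

If $\Gamma$ is 3-colorable, all gaps can be made zero. In any placement, the length error of a bar is at most the sum of its two gaps. So there is a constant $\gamma_1>0$, independent of $J$ and $\varepsilon$, such that in a no-instance
$$\bar D:=\sum_e\min\{1,\Delta_e\}\ge\gamma_1m'\quad\text{for every placement.} \tag{3}$$

Set $\gamma=\gamma_1/100$ and $\varepsilon=\gamma_1/1000$. Fix an integer $J$ large enough for Proposition 2 and Lemma 1. Then $n\le C\beta m$, the true centers are bounded by $J^2$, and in a yes-instance
$$\mathbb E\,\mathbb E_\pi\bar D\le\gamma_1m'/200. \tag{4}$$

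**Step 3: deciding $\Gamma$.** The true poses are prescribed by the links and do not depend on any coloring. The reduction can therefore generate the data. Rejection sampling produces polynomially many bits of the noise in polynomial time, with exponentially small total variation error.

Suppose an algorithm performs (a). In a yes-instance, (4) shows that a posterior draw has $\bar D\le\gamma_1m'/10$ with probability at least $19/20$. Changing all poses by $\gamma$ changes each gap by at most $4\gamma$. So the output has $\bar D<\gamma_1m'/2$ with probability at least $1/20$. By (3), this never happens in a no-instance. Repetition decides $\Gamma$.

Suppose an algorithm performs (b). Every summand of $\bar D$ has the form (1), so we can estimate $\mathbb E_\pi\bar D$ with mean absolute error at most $\gamma_1m'/100$. By (3), (4) and Markov's inequality, comparison with $\gamma_1m'/2$ decides $\Gamma$ with error probability at most $0.03$.

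Either algorithm gives $\mathrm{NP}\subseteq\mathrm{BPP}$. For the last assertion, take $\beta=m^k$ with a fixed integer $k>1/\alpha$. Then $n\le Cm^{k+1}$, so the reduction is polynomial and $\beta\ge n^{1-\alpha}$ for large $m$. ∎

## C Proof of Proposition 2 under H1

Here and in Appendix D we use Lemma 3, proved in Appendix G. Let $f$ be the probability density proportional to $e^{-\beta b}$.

Fix $\tau>0$ and $g\in\mathbb R^3$ with $|g|\le\tau$. Take a path $u=0,1,\dots,L=v$ with $L=2\lceil\tau\beta\rceil$ and edges directed as $(k-1,k)$. All true orientations are $I$. The true centers are
$$c_k^*=kg/L\quad(k<L),\qquad c_L^*=0.$$

**Lemma 2.** *Assume H1, and let $\tau\ge\tau_0>0$ and $\beta\ge1$. With $z=c_v+O_vg-c_u$, the weight of this path can be normalized so that*
$$e^{-\xi}\,\mathbf 1\{|z|\le\sqrt\tau\}\le W\le e^{\xi-|z|/\sqrt\tau},\qquad\mathbb E\xi\le C(\tau_0).$$

Proposition 2 follows by taking $\tau_0=1$, $\tau=J^2$ and $g=J^2a'$. Then $|z|/\sqrt\tau=J\Delta$, and $C(1)\le\varepsilon J$ for large $J$.

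*Proof of Lemma 2.* Constants may depend on $\tau_0$. Fix $(O_0,c_0)=(I,0)$, and change variables to the residuals
$$E_k=N_kO_{k-1}^\top O_k,\qquad r_k=y_k-O_k^\top(c_{k-1}-c_k).$$
This change preserves the reference measure. Under the normalized weight with a free endpoint, the residuals are independent, with $E_k\sim f$ and $r_k\sim\mathcal N(0,\frac1{\beta w}I)$. Write $\mathbf E$ for expectation over the residuals with the data fixed.

We have $O_k=O_{k-1}N_k^\top E_k$ and $c_k-c_{k-1}=O_k(r_k-y_k)$. Also $y_k=-g/L+\nu_k$ for $k<L$, and $y_L=g-g/L+\nu_L$. Summing gives
$$z=S+\sum_{k=1}^LO_kr_k,\qquad S=\sum_{k=1}^LO_k(g/L-\nu_k).$$
Given the rotations, $z$ is Gaussian with mean $S$ and covariance $s^2I$, where $s^2=L/(\beta w)\in[c\tau,C\tau]$. Let $\rho$ be the density of $O_L$. We may normalize $W$ so that
$$W(Q,z)=\rho(Q)\,\mathbf E\big[e^{-|z-S|^2/2s^2}\,\big|\,O_L=Q\big]. \tag{5}$$
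By Lemma 3(iii), $1/C\le\rho\le C$.

*Removing the conditioning.* Write $S=S_1+O_{L/2}S_2$, where $S_1$ and $S_2$ depend only on the first and second half of the path. If $G\ge0$ depends on the residuals of one half, then integrating the other half and applying Lemma 3(iii) to it gives
$$\rho(Q)\,\mathbf E[G\mid O_L=Q]\le C\,\mathbf EG.$$
Put $A=\mathbf Ee^{2|S_1|/\sqrt\tau}+\mathbf Ee^{2|S_2|/\sqrt\tau}$. Since $e^{x+y}\le e^{2x}+e^{2y}$,
$$\mathbf E\big[e^{|S|/\sqrt\tau}\,\big|\,O_L=Q\big]\le CA\quad\text{for every }Q. \tag{6}$$

Now $e^{-|z-S|^2/2s^2}\le Ce^{(|S|-|z|)/\sqrt\tau}$, so (5) and (6) give $W\le CAe^{-|z|/\sqrt\tau}$. For $|z|\le\sqrt\tau$, Jensen's inequality and (6) give
$$\log W\ge-C-C\,\mathbf E\big[|S|^2/\tau\,\big|\,O_L=Q\big]\ge-CA.$$
Thus $\xi=CA$ works, provided that $\mathbb EA\le C$.

*Bounding $\mathbb EA$.* Average over data and residuals together. Then $S_1$ and $S_2$ have the same law, and the rotations $Z_k=N_k^\top E_k$ are i.i.d.

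The $\nu_k$ are isotropic and independent of the rotations. Hence $\sum_{k\le L/2}O_k\nu_k$ is a centered Gaussian with covariance at most $C\tau I$.

Let $B$ be the mean of $Z_k$. Lemma 3(ii) gives $\|B\|\le1-c/\beta$. Since $|g|/L\le1/\beta$, the vector $x=(I-B)^{-1}g/L$ has $|x|\le C$. Moreover,
$$\sum_{k=1}^{L/2}O_k\frac gL=\sum_{k=1}^{L/2}O_{k-1}(Z_k-B)x+Bx-O_{L/2}Bx .$$
The sum on the right is a martingale. Its increments are bounded by $C$, and by Lemma 3(i) their conditional second moments are at most $C/\beta$. Let $X$ be a coordinate of this martingale. For $|t|\le12/\sqrt{\tau_0}$, the conditional moment generating function of each increment of $X$ is at most $e^{Ct^2/\beta}$. So $e^{tX}$ has mean at most $e^{Ct^2\tau}$.

Take $t=\pm12/\sqrt\tau$, and apply Hölder's inequality to the three martingale coordinates and the three Gaussian coordinates. This gives $\mathbb EA\le C$. ∎

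## D Proof of Proposition 2 under H2

Put $d_i=1/\lambda_i$, so that $d_1\ge d_2\ge d_3$ and $d_1>d_3$. Let $F$ be the mean of a rotation with density $f$. By Lemma 3(i), as $\beta\to\infty$,
$$F=I-\frac H\beta+o(\beta^{-1}),\qquad \mathbb EN=I-\frac{\eta H}\beta+o(\beta^{-1}),$$
where $H=\mathrm{diag}(d_2+d_3,\,d_1+d_3,\,d_1+d_2)$. The least eigenvalue of $H$ is $h=d_2+d_3$. The orthogonal projection $\Pi$ onto its eigenspace has rank one or two.

**Step 1: the true orientations.** Every orthogonal projection onto a line is a product of two rotated copies of $\Pi$. In rank one, use the same line twice. In rank two, use two perpendicular planes through the line.

Choose unit vectors $z_0=e_1,z_1,z_2,z_3=a'$ with consecutive angles at most $60^\circ$. The product of the four projections $z_iz_i^\top$ is $\omega e_1a'^\top$, with $\omega\in[1/8,1]$. Hence there are rotations $G_1,\dots,G_8$ with
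$$\prod_{j=1}^8G_j\Pi G_j^\top=\omega\,e_1a'^\top.$$

Take a path $0,\dots,L$ with $L=8\lceil\tau\beta\rceil+1$ and edges $(k-1,k)$. Its ends have true orientation $I$. Its interior consists of eight equal blocks, and block $j$ has true orientation $G_j$.

The normalized weight of the path is the density $\rho$ of
$$Q=O_0^\top O_L=Y_1^\top E_1\cdots Y_L^\top E_L,$$
where the $E_k\sim f$ are independent. Since $Y_k^\top=O_{k-1}^{*\top}O_k^*N_k^\top$, the mean of $Q$ given the data is
$$M=\prod_{k=1}^LO_k^*N_k^\top F\,O_k^{*\top}.$$

**Step 2: the weight of one path.** Put $s=3\omega e^{-8(1+\eta)h\tau}$. In this step, $o(s)$ denotes a quantity whose upper limit as $\beta\to\infty$, divided by $s$, tends to zero as $\tau\to\infty$. All bounds are uniform in $a'$.

By independence, $\mathbb EM\to\prod_jG_je^{-(1+\eta)\tau H}G_j^\top$ as $\beta\to\infty$. Therefore
$$\|3\,\mathbb EM-s\,e_1a'^\top\|=o(s). \tag{7}$$

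We claim also that
$$\mathbb E\|M\|^2=o(s). \tag{8}$$
For $\eta<1$, this follows from $\|M\|\le\|F\|^L\to e^{-8h\tau}$.

For $\eta=1$, consider one block, and let $X_k=N_1^\top F\cdots N_k^\top F$. The matrix $F$ is symmetric, and $\mathbb E[X_k^\top X_k]$ evolves from $I$ by the linear map $S\mapsto F\,\mathbb E[NSN^\top]F$. Apply Lemma 3(i) to the conjugation representation. This map equals $\mathrm{Id}-\mathcal G/\beta+o(\beta^{-1})$, where $\mathcal G$ is self-adjoint and
$$\langle S,\mathcal GS\rangle=\langle S,HS+SH\rangle+\sum_id_i\|A_iS-SA_i\|_F^2 .$$
Here $A_i$ generates rotations about $e_i$. The first term is at least $2h\|S\|_F^2$. The second vanishes only when $S$ is scalar. For nonzero scalar $S$ the first inequality is strict, because $H$ is not scalar.

So the least eigenvalue of $\mathcal G$ is $2h+c'$ for some $c'>0$. Consequently,
$$\limsup_{\beta\to\infty}\mathbb E\|X_{\lceil\tau\beta\rceil}\|_F^2\le3e^{-(2h+c')\tau}.$$
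The eight blocks are independent, and the last factor of $M$ has norm at most one. This proves (8).

Write $\log\rho(Q)=3\langle M,Q\rangle+r(Q)$. For large $\tau$, and then large $\beta$, Lemma 3(iv) and the bound $\|M\|\le\|F\|^L$ give $|\rho-1|\le1/2$ for all data. They also give
$$\sup|r|\le C\|M\|^2+Ce^{-8(2h+2d_3)\tau}.$$
Since $\eta\le1$, (8) yields
$$\mathbb E\sup|r|=o(s). \tag{9}$$

**Step 3: parallel copies.** Attach a path $u,u_1,\dots,u_R$ to $u$ and a path $v,v_1,\dots,v_R$ to $v$. Direct their edges away from the terminals and give all these cameras true orientation $I$. Join each $u_i$ to $v_i$ by a copy of the path from Step 1, with weight $\rho_i$, mean $M_i$ and remainder $r_i$. The maximum degree is three, and the terminals have degree one.

Let $\mathbf E$ average over independent residuals $E\sim f$ on the $2R$ attached edges. Then
$$W=\mathbf E\prod_{i=1}^R\rho_i(O_{u_i}^\top O_{v_i}).$$
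Let $\zeta$ be the sum of $\|N-I\|+\|E-I\|$ over these edges, and put $Q=O_u^\top O_v$. We have $\|O_{u_i}^\top O_{v_i}-Q\|\le\zeta$ and $\|M_i\|\le1$. It follows that $|\log W-Rs\,e_1^\top Qa'|\le\xi'$ for all $Q$, where
$$\xi'=3\Big\|3\sum_iM_i-Rs\,e_1a'^\top\Big\|+\sum_i\sup|r_i|+\log\mathbf Ee^{9R\zeta}.$$
For the lower bound we used $\mathbf Ee^{-9R\zeta}\ge1/\mathbf Ee^{9R\zeta}$.

By independence, $\mathbb E\|\sum_i(M_i-\mathbb EM)\|\le\sqrt{3R}$. For fixed $R$, the last term of $\xi'$ tends to zero in mean as $\beta\to\infty$, by bounded convergence. By (7) and (9), we can therefore fix $\tau$ so that, for every $R$ and all sufficiently large $\beta$,
$$\mathbb E\xi'\le\varepsilon^2Rs/8+C\sqrt R.$$

Now take $R=\lceil2J/(\varepsilon s)\rceil$. Since $e_1^\top Qa'=1-\Delta^2/2$ and $\Delta\le2$, we can normalize $W$ so that
$$|\log W+(J/\varepsilon)\Delta^2|\le\xi'+2s.$$
We always have $(J/\varepsilon)\Delta^2\ge J\Delta-\varepsilon J/4$. For large $J$ and $\Delta\le J^{-3}$, we have $(J/\varepsilon)\Delta^2\le\varepsilon J/4$. Hence (2) holds with $\xi=\xi'+2s+\varepsilon J/4$, and
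$$\mathbb E\xi\le\varepsilon J/2+O_\varepsilon(\sqrt J)\le\varepsilon J$$
for large $J$. Neither $\tau$ nor $R$ depends on $\beta$, so the link has at most $C\beta$ cameras. ∎

## E Proof of Theorem 2

Join $u$ to $v$ by the path of Appendix C with $g=0$ and a small $\tau=\tau_0\le1$. For $\beta\ge1/\tau_0$ it has $L\le4\tau_0\beta$ edges. The product of its measured rotations has mean $(\mathbb EN)^L$, which is within $CL/\beta\le C\tau_0$ of $I$ by Lemma 3(i). Since $3-\operatorname{tr}Q=2-2\cos\theta(Q)$, Markov's inequality gives (a) once $\tau_0$ is small. Fix such a $\tau_0$.

For any $\varepsilon>0$ and all large $J$, this path is a $(J,\varepsilon)$-link of type $(0,0)$. Under H1 this follows from Lemma 2, because $|z|=J^2\Delta$. Under H2 the gap is identically zero, and it follows from Lemma 3(iii).

Add a third hub $s$. Use Proposition 2 to join it to $u$ by a link of type $(a_0,e_1)$ and to $v$ by a link of type $(a_0,-e_1)$. Under H1 the resulting graph is a cycle.

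All three gaps vanish if $c_u=c_v=0$, $O_u=I$, $O_ve_1=-e_1$ and $P_s(a_0)=e_1$. In any placement, their sum is at least $|O_ue_1+O_ve_1|$. With $Q=O_u^\top O_v$, Lemma 1 therefore gives
$$\mathbb E\,\mathbb E_\pi|e_1+Qe_1|\le15\varepsilon.$$
The angle $\theta(Q)$ is at least the angle between $e_1$ and $Qe_1$, which is at least $\pi-\frac\pi2|e_1+Qe_1|$. Markov's inequality with $\varepsilon=\delta^2/24$ proves (b). ∎

## F Proof of Proposition 1

The two arguments are the standard ones behind the first Griffiths inequality and the Nishimori identity.

The function $b$ is now invariant under conjugation. In the variables $X_i=O_iO_i^{*\top}$, each edge contributes $b(N'_{ij}X_i^\top X_j)$, where $N'_{ij}=O_j^*N_{ij}O_j^{*\top}$ has the law of $N_{ij}$. Also $\operatorname{tr}(Q^{*\top}Q)=\operatorname{tr}(X_u^\top X_v)$. So the expectation in question does not depend on the true poses.

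For $\eta=1$, draw the true poses from Haar measure. Given the data, $Q^*$ and $Q$ are then independent with the same law. The expectation equals $\mathbb E\|\mathbb E_\pi Q\|_F^2\ge0$.

For $\eta=0$, let $q_i\in\mathbb S^3$ represent $X_i$. The weight is proportional to $\prod_{(i,j)}\exp(\beta\lambda_1(q_i\cdot q_j)^2)$, a power series in inner products with nonnegative coefficients. By Wick's formula on the sphere, integrating out one $q_k$ preserves this property.

The marginal weight of $(q_u,q_v)$ is thus an even power series in $q_u\cdot q_v$ with nonnegative coefficients. It is therefore a nondecreasing function of $\operatorname{tr}(X_u^\top X_v)=4(q_u\cdot q_v)^2-1$. This trace has Haar mean zero, so its posterior mean is nonnegative. ∎

## G Technical Results

Let $E\sim f\propto e^{-\beta b}$ with $\beta\ge1$, and let $N$ be a noise rotation. Put $d_i=1/\lambda_i$ and $h=d_2+d_3$. Let $T^l$ be the irreducible orthogonal representation of $SO(3)$ of dimension $2l+1$, with $T^1(Q)=Q$. Let $F_l$ be the mean of $T^l(E)$.

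**Lemma 3.**

*(i) Both $\|E-I\|^2$ and $\|N-I\|^2$ have mean at most $C/\beta$. For a fixed orthogonal representation $T$, put $H_T=-\sum_id_i\,\mathrm dT(A_i)^2$. As $\beta\to\infty$, the means of $T(E)$ and $T(N)$ are $I-H_T/\beta+o(\beta^{-1})$ and $I-\eta H_T/\beta+o(\beta^{-1})$.*

*(ii) $\|F_l\|\le1-c\min\{1,l^2/\beta\}$.*

*For arbitrary rotations $Y_1,\dots,Y_L$ and independent $E_k\sim f$, let $\rho$ be the density and $M$ the mean of $Y_1^\top E_1\cdots Y_L^\top E_L$.*

*(iii) If $L\ge\tau_0\beta$ with $\tau_0>0$, then $1/C(\tau_0)\le\rho\le C(\tau_0)$.*

*(iv) If $\beta\to\infty$ and $L/\beta\to t\ge1$, then*
$$\limsup\ \sup_{Y_1,\dots,Y_L,Q}|\rho(Q)-1-3\langle M,Q\rangle|\le Ce^{-(2h+2d_3)t}.$$

*Proof.* (i) We have $\lambda_1\theta^2/\pi^2\le b\le\lambda_3\theta^2/4$. Hence $\int e^{-\beta b}$ is of order $\beta^{-3/2}$, and $\sqrt\beta\,\theta(E)$ has uniformly Gaussian tails. Write $E=\exp(\sum_ix_iA_i)$. The law of $x$ is symmetric under $x\mapsto-x$, and $b=\sum_i\lambda_ix_i^2/4+O(|x|^4)$. So $\sqrt\beta\,x$ converges, with all moments, to a centered Gaussian with covariance $\mathrm{diag}(2d_i)$. Expand $T(E)$ to second order. For $N$, replace $\beta$ by $\beta/\eta$, the case $\eta=0$ being trivial.

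(ii) The heat kernel $p_s$ on $SO(3)$ is positive and invariant under conjugation, with Fourier coefficients $e^{-sl(l+1)}I$. For $s\le1$ it satisfies $p_s\le Cs^{-3/2}e^{-\theta^2/5s}$ [17]. Take $s=\beta^{-1}\min\{1,4/(5\lambda_3)\}$. Since $f\ge c\beta^{3/2}e^{-\beta\lambda_3\theta^2/4}$, there is a constant $\mu\in(0,1)$ with $f\ge\mu p_s$. Thus
$$\|F_l\|\le1-\mu+\mu e^{-sl(l+1)},$$
which gives (ii).

(iii) By this minorization, each $E_k$ can be drawn from $p_s$ with probability $\mu$. With probability at least $\mu/2$, the number $j$ of such draws is at least $\mu L/2$. Convolution with $p_s$ commutes with every other convolution, so these draws combine into $p_{js}$ with $js\ge c\tau_0$. This gives the lower bound.

For the upper bound, if $L=1$ then $\beta\le1/\tau_0$ and $f$ is bounded. For $L\ge2$, Fourier inversion gives
$$\rho(Q)=\sum_{l\ge0}(2l+1)\langle M_l,T^l(Q)\rangle,\qquad M_l=\prod_kT^l(Y_k)^\top F_l .$$
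The $l$-th term is bounded in absolute value both by $(2l+1)^2\|F_l\|^L$ and by $(2l+1)\|F_l\|^{L-2}\|F_l\|_F^2$.

For $l\le\sqrt\beta$, the first bound is at most $(2l+1)^2e^{-cl^2L/\beta}$. By Plancherel's identity,
$$\sum_l(2l+1)\|F_l\|_F^2=\int f^2\le C\beta^{3/2}.$$
So the terms with $l>\sqrt\beta$ total at most $C\beta^{3/2}(1-c)^{L-2}$. Both sums are bounded when $L\ge\tau_0\beta$.

(iv) Let $h_l$ be the least eigenvalue of $H_{T^l}$. By (i), $\|F_l\|^L\to e^{-th_l}$ for each fixed $l$. The estimates in (iii) and dominated convergence bound the upper limit by
$$\sum_{l\ge2}(2l+1)^2e^{-th_l}.$$

It remains to bound $h_l$; see [18] for related eigenvalue estimates. The Hermitian matrices $\mathsf J_i=\sqrt{-1}\,\mathrm dT^l(A_i)$ satisfy $\sum_i\mathsf J_i^2=l(l+1)I$ and $\mathsf J_3^2\preceq l^2I$. Hence
$$H_{T^l}=\sum_id_i\mathsf J_i^2\ \succeq\ d_3\,l(l+1)I+(d_2-d_3)(\mathsf J_1^2+\mathsf J_2^2)\ \succeq\ (d_3l^2+d_2l)I .$$
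At $l=2$ this bound equals $2h+2d_3$. Summing over $l\ge2$, with $t\ge1$, completes the proof. ∎
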